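# Simultaneously improved doubly robust estimation for all comparisons of treatment regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment regimes are learned by comparing estimated values, yet improved doubly robust methods minimize the variance of each value separately. We show that this can make a comparison arbitrarily less precise than using no augmentation, and that one such method can be inconsistent in a randomized trial with a correct outcome model. We then construct one estimated value function that is improved for all comparisons at once. We assume a bounded outcome, a fixed number of binary treatment stages, and propensity scores bounded away from zero. With $M$ regimes, $N$ candidate augmentations and known propensity scores, the estimator is unbiased. For every value and every difference of two values, $n$ times its variance exceeds that of the best candidate for that quantity by at most $O\{\log(2MN)/n\}$. When the nuisance functions are estimated from lists of size $N$, the estimator is doubly robust at each stage. It keeps the variance guarantee to first order if the propensity lists are correct and $\log(MN)=o(n^{1/2})$. These results extend to classes of Vapnik–Chervonenkis (VC) type. For finite classes they yield regret bounds governed by the best variance of each comparison. We also prove a converse for single-stage trials with an intercept-only working model. The excess can vanish uniformly if and only if the class of rules has finite VC dimension. For linear rules in $k\ge2$ covariates, with $n/k$ large, its minimax order is $k\log(n/k)/n$.

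**Keywords:** Double robustness; Dynamic treatment regime; Individualized treatment rule; Intrinsic efficiency; Minimax lower bound

## 1 Introduction

A treatment regime recommends treatments from a patient's history, at one or several decision points (Murphy, 2003). Its value is the mean outcome that results when the population follows it. Value-search methods estimate the value of every regime in a class and select the largest estimate (Zhang et al., 2012, 2013; Zhao et al., 2012; Kitagawa and Tetenov, 2018; Athey and Wager, 2021). A standard choice is the augmented inverse-probability weighted estimator (AIPWE). It is doubly robust (DR), but it can be very noisy when the outcome model is wrong.

Improved DR estimators address this by fitting the outcome model to minimize the variance of the AIPWE (Rubin and van der Laan, 2008; Cao et al., 2009; Tan, 2010). Versions for a single longitudinal target are given by Tsiatis et al. (2011), Farajtabar et al. (2018) and Kallus and Uehara (2019). Pan and Zhao (2021) brought the idea to value search by refitting the model for each rule. They proved optimality within the working model for the value of a fixed rule, and left the multi-stage problem open.

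The selected regime, however, depends only on *differences* of estimated values. Zhang et al. (2025) observed in simulations that optimality for each rule need not stabilize the ranking of rules. Jeunen (2026) fitted the outcome model for one prespecified difference. Doing so for every pair produces estimates that are not the differences of any one function, so there is no value function to maximize. Rotnitzky et al. (2012) obtained improved efficiency for a fixed finite set of targets by enlarging the outcome model for each target. In value search the number of comparisons far exceeds the sample size. A consistent nonparametric outcome fit would be efficient for all of them, but no fit is uniformly consistent without structural assumptions (see Robins and Ritov, 1997).

We therefore ask whether one estimated value function can be as precise, on every comparison, as the fit tailored to that comparison. This article makes three contributions.

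1. We construct such a function for any fixed number of stages, with finite-sample guarantees and double robustness (Theorems 1 and 2). The gain carries over to the selected regime (Theorem 3).
2. We bound from below what any estimator must pay to serve all comparisons. For single-stage linear rules and an intercept-only working model, the upper and lower bounds agree, including the logarithm (Theorem 4).
3. We show that fitting rule by rule cannot achieve this goal, and can make value search inconsistent (Section 4).

The construction uses defensive forecasting (Vovk et al., 2005), in particular the idea of competing with experts who each have their own loss (Chernov and Vovk, 2009). For differences in a single-stage trial, it amounts to prediction with specialists, or multi-group learning, on the regions where two rules disagree (Freund et al., 1997; Rothblum and Yona, 2021; Tosh and Hsu, 2022). With several stages, the regression targets are unobserved and depend on the regime, and the propensity scores may have to be learned along with them. Averaging sequentially fitted scores follows Luedtke and van der Laan (2016).

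Section 2 describes the method and Section 3 states its properties. Section 4 gives two examples and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Method

### 2.1 Background and preliminaries

We observe $n$ independent copies of $(X_1,A_1,\ldots,X_K,A_K,Y)$, where $A_t\in\{-1,1\}$. The history at stage $t$ is $H_t=(X_1,A_1,\ldots,X_t)$. Put $\pi_t(a)=P(A_t=a\mid H_t)$ and $w_t(a)=1/\pi_t(a)$. Throughout we assume
$$|Y|\le1,\qquad \pi_t(a)\ge\epsilon>0. \tag{1}$$
The letter $C$ denotes constants that depend only on $K$ and $\epsilon$. We usually suppress the argument $H_t$.

A regime is $d=(d_1,\ldots,d_K)$ with $d_t=d_t(H_t)\in\{-1,1\}$. Define
$$Q_K^d(a)=E(Y\mid H_K,A_K=a),\qquad Q_t^d(a)=E\{Q_{t+1}^d(d_{t+1})\mid H_t,A_t=a\}.$$
The value is $V(d)=E\,Q_1^d(d_1)$. Under consistency and no unmeasured confounding, it is the mean potential outcome under $d$.

Given fitted weights $\hat w_t$ and fitted outcome functions $\hat q_t^d$, the AIPW score $\Gamma_1^d$ is defined by $\Gamma_{K+1}^d=Y$ and
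$$\Gamma_t^d=\hat q_t^d(d_t)+I(A_t=d_t)\,\hat w_t(d_t)\{\Gamma_{t+1}^d-\hat q_t^d(d_t)\}. \tag{2}$$

Let $\mathcal D$ be a class of regimes. A *comparison* is a vector $c=(c_d)_{d\in\mathcal D}$ for which $\Delta(c)=\sum_dc_dV(d)$ is either one value or a difference $V(d)-V(d')$. In the latter case we write $c=(d,d')$. Put
$$W_t^d=\prod_{s\le t}I(A_s=d_s)w_s(d_s),\qquad \xi_t=I(A_t=1)-\pi_t(1),\qquad \nu_t=\frac1{w_t(1)w_t(-1)}.$$
An *augmentation* is a sequence $h=(h_1,\ldots,h_K)$ of functions $h_t(H_t)$. It defines the score
$$\psi^c(h)=\sum_dc_dW_K^dY-\sum_t\xi_th_t.$$
Outcome fits $q_t=\{q_t^d(a)\}$ induce the augmentation
$$h_t^c(q_t)=\sum_dc_d\,g_t^d\,q_t^d(d_t),\qquad g_t^d=W_{t-1}^d\,d_t\,w_t(d_t). \tag{3}$$
The following decomposition is classical (Robins et al., 1994).

**Lemma 1.** *If $\hat w=w$, then $\sum_dc_d\Gamma_1^d=\psi^c(h)$ with $h_t=h_t^c(\hat q_t)$. For every square-integrable $h$, we have $E\psi^c(h)=\Delta(c)$ and*
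$$\operatorname{Var}\psi^c(h)=\sigma_{\rm eff}^2(c)+\sum_tE\big[\nu_t\{h_t-h_t^c(Q_t)\}^2\big], \tag{4}$$
*where $\sigma^2_{\rm eff}(c)$ is the variance obtained with the true outcome functions.*

Fix a class $\mathcal H$ of candidate augmentations. Our benchmark is
$$\rho^2(c)=\inf_{h\in\mathcal H}\operatorname{Var}\psi^c(h),$$
with the convention $\rho(d,d)=0$. The main example takes $\mathcal H$ to be all augmentations (3) induced by a working model, with a separate parameter for each regime. For a single value, $\rho^2(c)$ is then at most the optimal variance of Pan and Zhao (2021). One may also include the multiples of the propensity model's score that arise when that model is fitted by maximum likelihood.

We seek one function $\hat V$ such that $\hat\Delta(c)=\sum_dc_d\hat V(d)$ matches $\rho^2(c)$ for every $c$. In the algorithms each $h_t$ is truncated to $[-2\epsilon^{-K},2\epsilon^{-K}]$. This interval contains $h_t^c(Q_t)$, so truncation does not increase (4).

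### 2.2 Simultaneous improvement when the propensity scores are known

Suppose for now that $|\mathcal D|=M$ and $|\mathcal H|\le N$, and put
$$\ell=\log(2MN).$$
At stage $t$ we fit an array $\hat q_t=\{\hat q_t^d(a)\}$. Regimes with the same future rules $(d_{t+1},\ldots,d_K)$ share their entries, as they do in $Q_t$. For each stage we keep probability weights $p_{tj}$ on the pairs $j=(c,h)$, initially uniform. Patients are processed in order, as follows.

**Step 1.** At the patient's history $H_t$, choose $\hat q_t$ with entries in $[-1,1]$ to minimize
$$\sum_{j=(c,h)}p_{tj}\{h_t-h_t^c(q)\}^2. \tag{5}$$

**Step 2.** Compute the patient's scores (2) with $\hat w=w$, and the residuals
$$r_t^d(a)=I(A_t=a)\{\Gamma_{t+1}^d-\hat q_t^d(a)\}.$$

**Step 3.** Multiply $p_{tj}$ by $1+\eta Z_{tj}$ and renormalize, where
$$Z_{tj}=\nu_t\,f\sum_dc_d\,g_t^d\,w_t(d_t)\,r_t^d(d_t),\qquad f=h_t-h_t^c(\hat q_t). \tag{6}$$

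The estimator $\hat V(d)$ is the average of $\Gamma_1^d$ over the $n$ patients. The constant $\eta$ is specified in Section 2.3.

We call $Z_{tj}$ a *test* and $f$ its *discrepancy*. A test gains weight when moving the fit toward $h$ would reduce the variance of comparison $c$. Step 1 reconciles these conflicting requests by least squares. When $K=1$, the fit consists of two numbers per patient and does not depend on the rule. Maximizing $\hat V$ is then a weighted classification problem.

### 2.3 Scenario where the propensity scores are estimated

Let $\mathcal W_t$ and $\mathcal Q_t$ be nonempty lists of at most $N$ candidates for $w_t$ and for the functions $Q_t^d$. Their members take values in $[1,1/\epsilon]$ and $[-1,1]$, respectively. We now fit $\hat\theta_t=(\hat w_t,\hat q_t)$ jointly, in the box
$$\Theta_t=\{1\le\hat w_t(a)\le1/\epsilon,\ \ |\hat q_t^d(a)|\le b_{t+1}\},\qquad b_t=(1+2/\epsilon)^{K+1-t}.$$
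This choice ensures $|\Gamma_t^d|\le b_t$.

Put $s_t(a)=1-I(A_t=a)\hat w_t(a)$, and let $\hat W_t^d$ be $W_t^d$ computed with $\hat w$. We use three families of tests at stage $t$.

* **(V)** The tests (6), with $w$ replaced throughout by each $\bar w\in\mathcal W_1\times\cdots\times\mathcal W_K$.
* **(P)** For $d\in\mathcal D$ and $\bar w\in\mathcal W_t$, put $f=\bar w(d_t)-\hat w_t(d_t)$. The tests are $f\,s_t(d_t)$ and $\pm\hat W_{t-1}^d\,f\,r_t^d(d_t)$.
* **(O)** For $d\in\mathcal D$ and $\bar q\in\mathcal Q_t$, put $f=\bar q(d_t)-\hat q_t^d(d_t)$. The tests are $f\,r_t^d(d_t)$ and $\pm\hat W_{t-1}^d\,f\,s_t(d_t)$.

The signed tests make the residuals of each fit nearly orthogonal to the possible errors of the other. They play the role of the bias-reduction equations of Vermeulen and Vansteelandt (2015).

Each test has the form $Z_{tj}=\langle T_{tj}(\hat\theta_t),(s_t,r_t)\rangle$, where $T_{tj}$ is a continuous map that is known once $H_t$ is observed. We replace Step 1 by solving, for $t=1,\ldots,K$ in turn,
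$$\hat\theta_t=\operatorname{Proj}_{\Theta_t}\Big\{\hat\theta_t+\sum_jp_{tj}T_{tj}(\hat\theta_t)\Big\}. \tag{7}$$
A solution exists by Brouwer's theorem. Solutions of (5) and (7) are selected measurably. Step 2 now uses $\hat w$, and Step 3 updates the weights of all the tests.

In both algorithms every test satisfies $|Z|\le C|f|$ and $|f|\le C$. We may therefore fix $\eta=\eta(K,\epsilon)>0$ such that
$$|\eta Z|\le\tfrac12,\qquad 2\eta Z^2\le\epsilon^2f^2/4. \tag{8}$$

Let $E_i$ denote expectation given the first $i-1$ patients. For a quantity $G$ computed for every patient, write $\bar EG=n^{-1}\sum_iE_iG_i$.

**Lemma 2.** *For either algorithm there is a random variable $\zeta\ge0$ with $P\{\zeta>C(\ell+x)/n\}\le e^{-x}$ for all $x>0$, such that every test satisfies*
$$\bar EZ\le\tfrac14\epsilon^2\,\bar Ef^2+\zeta. \tag{9}$$

Both lemmas are proved in Appendix A.

## 3 Theoretical results

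We begin with known propensity scores. No outcome model needs to be correct, and no smoothness is assumed.

**Theorem 1** (Simultaneous improvement). *Assume (1), $|\mathcal D|=M$ and $|\mathcal H|\le N$. The estimator of Section 2.2 is unbiased, and for every comparison $c$,*
$$n\operatorname{Var}\hat\Delta(c)\le\rho^2(c)+C\ell/n.$$
*This remains true if each candidate $h$ is refitted for patient $i$ from the first $i-1$ patients, by any method. In that case $\operatorname{Var}\psi^c(h)$ in the definition of $\rho^2(c)$ is read as $n$ times the variance of the average of the candidate's scores.*

**Remark 1.** One can thus train a separate learner for each pair of regimes and merge them all at a cost of $C\log(2M)/n$, however complex the learners are. The bound also improves along paths of regimes. By (4), $\{n\operatorname{Var}\hat\Delta(c)-\sigma_{\rm eff}^2(c)\}^{1/2}$ is a seminorm in $c$. A comparison is therefore nearly efficient whenever it is a sum of a few comparisons that each have a nearly efficient candidate.

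For estimated propensity scores, call $d$ *covered* if at each stage $t$ either $w_t\in\mathcal W_t$ or $Q_t^d\in\mathcal Q_t$. The correct list may change from stage to stage, as in sequential double robustness (Luedtke et al., 2017). Write $\|\cdot\|$ for the $L_2$ norm of a random variable.

**Theorem 2** (Double robustness). *Assume (1), and use the estimator of Section 2.3 with nonrandom lists.*

*(i) If $d$ is covered, then $\|\hat V(d)-V(d)\|\le C(n^{-1/2}+\ell/n)$.*

*(ii) If $w_t\in\mathcal W_t$ for all $t$, then for every comparison $c$,*
$$\sqrt n\,\|\hat\Delta(c)-\Delta(c)\|\le\rho(c)+C\ell/\sqrt n.$$

**Remark 2.** The remainder $\ell/n$ in (i) is the square of the nuisance estimation rate. Gu et al. (2026) and Gu (2026) obtained remainders of this order for single-stage functionals. What Theorem 2 adds is that such robustness is compatible with (ii) for all comparisons at once.

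We next allow infinite classes. Say that a class of functions has *entropy dimension* at most $p\ge1$ if its $L_1(\mu)$ covering numbers are at most $(e/\delta)^p$, for every finitely supported probability measure $\mu$ and every $0<\delta\le1$. We assume the usual measurability of such classes.

**Corollary 1** (Classes of VC type). *Assume (1), and let the classes below be nonrandom.*

*(a) Let $K=1$ with known propensity score. Suppose that the VC dimension of $\mathcal D$ and the entropy dimension of the truncated class $\mathcal H$ are at most $p\le n$. There is an unbiased $\hat V$ such that, for every comparison,*
$$n\operatorname{Var}\hat\Delta(c)\le\rho^2(c)+Cp\log(en/p)/n.$$
*It also satisfies $E\sup_d|\hat V(d)-V(d)|\le C\{p\log(en/p)/n\}^{1/2}$.*

*(b) Let $K$ be arbitrary. Suppose that at each stage the rules, the truncated augmentations and any working models used (for each treatment) have entropy dimension at most $p$. There are estimators that satisfy the conclusions of Theorems 1 and 2 with $\ell=p\log^2(2n)$.*

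**Remark 3.** Take known propensity scores, rules of VC dimension $v$ at each stage, and a linear working model with $k$ unrestricted coefficients. For a fixed pair of regimes, (3) lies in a vector space of dimension at most $2k$. Counting sign patterns with Sauer's lemma shows that each stage of $\mathcal H$ has pseudo-dimension at most $C(v+k)$. Hence Corollary 1 applies with $p\le C(v+k)$ (Haussler, 1992).

We turn to the selected regime. Let $\mathcal D$ be finite, let $\hat d$ maximize $\hat V$, and let $d^{\rm opt}$ maximize $V$. The regret is $R(d)=V(d^{\rm opt})-V(d)$.

Let $L\ge1$ be the least integer with $2^{2^L}\ge M$. Following Talagrand (2005), define
$$\gamma=\inf\max_d\sum_{k=1}^L2^{k/2}\rho(\Pi_kd,\Pi_{k-1}d).$$
The infimum is over maps $\Pi_k:\mathcal D\to\mathcal D$ that take at most $2^{2^k}$ values, with $\Pi_0$ constant and $\Pi_L$ the identity. Each link in this sum is measured with its own best augmentation.

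**Theorem 3** (The selected regime). *Assume the setting of Theorem 1 with nonrandom $\mathcal H$, or that of Theorem 2(ii).*

*(i) For $x>0$, with probability at least $1-3e^{-x}$,*
$$R(\hat d)\le\rho(\hat d,d^{\rm opt})\sqrt{2(x+\log M)/n}+C(\ell+x)/n.$$

*(ii) $E\,R(\hat d)\le C_0\gamma/\sqrt n+C\ell/n$, where $C_0$ is an absolute constant.*

*(iii) Let the distribution and the classes vary with $n$, with $K$ and $\epsilon$ fixed and $M\ge2$. Put*
$$I_n=\min_{d\ne d^{\rm opt}}\frac{nR(d)^2}{2\rho^2(d,d^{\rm opt})}.$$
*Suppose that the denominators are bounded away from zero, $\ell=O(\sqrt n)$, $\log M=o(I_n)$ and $I_n=o(n)$. Then*
$$P(\hat d\ne d^{\rm opt})\le e^{-\{1-o(1)\}I_n}.$$
*Let $\tilde d$ maximize the sample mean of $\psi^d(h^d)$, for any nonrandom, uniformly bounded augmentations with $h^d-h^{d^{\rm opt}}\in\mathcal H$ for all $d\neq d^{\rm opt}$. Then*
$$P(\tilde d\ne d^{\rm opt})\ge e^{-\{1+o(1)\}I_n}.$$

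*If instead we assume only that every regime is covered, the estimator of Section 2.3 satisfies $E\,R(\hat d)\le C\{\sqrt{\log(2M)/n}+\ell/n\}$.*

**Remark 4.** In part (iii), the competitor's fits may be chosen with knowledge of the true distribution, and may differ between regimes. Its error exponent is still no better than ours. Section 4.1 shows that it can be worse by an arbitrarily large factor.

Our last theorem shows that the dependence on $\mathcal D$ is unavoidable. Take $K=1$, $\pi=1/2$ and the intercept-only working model. Its best variance for a difference is
$$\rho_0^2(d,d')=\min_{|\beta|\le1}\operatorname{Var}\psi^{(d,d')}\{2\beta(d-d')\}.$$
Define
$$\mathcal E_n(\mathcal D)=\inf_{\hat V}\sup_P\sup_{d,d'\in\mathcal D}\Big[nE\{\hat\Delta(d,d')-\Delta(d,d')\}^2-\rho_0^2(d,d')\Big].$$
The infimum is over all estimators of the value function, biased or not. The first supremum is over all distributions with $\pi=1/2$ and $|Y|\le1$.

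**Theorem 4** (The price of serving all comparisons). *There are absolute constants $c_1,C_1>0$ with the following properties.*

*(i) If $\mathcal D$ has VC dimension $v$ and $C_1\le v\le n$, then*
$$c_1v/n\le\mathcal E_n(\mathcal D)\le C_1v\log(en/v)/n.$$
*For any fixed class, $\mathcal E_n(\mathcal D)\to0$ if and only if its VC dimension is finite.*

*(ii) If $\mathcal D$ consists of the rules $\operatorname{sign}(\alpha_0+\alpha^\top x)$ on $\mathbb R^k$, with $k\ge2$ and $n\ge C_1k$, then*
$$c_1\frac{k\log(n/k)}n\le\mathcal E_n(\mathcal D)\le C_1\frac{k\log(n/k)}n.$$

**Remark 5.** Any one pair can be estimated with excess $O(\log n/n)$, by Corollary 1(a) applied to that pair. The factor $k$ is therefore the cost of requiring all the estimated differences to come from one value function.

## 4 Examples

Both examples are single-stage trials with $\pi=1/2$.

### 4.1 No rule-by-rule fit serves all comparisons

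Let $X=\pm1$ with equal probability, and let
$$Y=\tfrac12I(X=1)+\tau AX+\sigma U,$$
where $U$ is an independent random sign and $0<\tau,\sigma\le1/4$. Consider the optimal rule $d_*(x)=x$ and the constant rules $d_+$ and $d_-$. Each constant rule has regret $\tau$.

Use an intercept-only working model, with intercepts $\beta_*,\beta_+,\beta_-$ for the three rules. By (4), the scores for $(d_*,d_-)$ and $(d_*,d_+)$ have variances
$$2\sigma^2+\tau^2+(\beta_*-\tfrac12)^2+(\beta_--\tfrac12)^2\qquad\text{and}\qquad2\sigma^2+\tau^2+\beta_*^2+\beta_+^2.$$
Each has minimum $2\sigma^2+\tau^2$. Whatever the intercepts, one of the two exceeds its minimum by at least $1/16$.

The optimal intercept of Pan and Zhao (2021) for a rule $d$ is $V(d)$, which is at least $1/4$ here. It adds at least $1/8$ to the second variance, whereas plain inverse-probability weighting adds nothing. The ratio of these two variances is unbounded as $\sigma,\tau\to0$.

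With candidates $\beta\in\{0,1/2\}$, our estimator attains both minima up to $O(1/n)$. By Remark 1 it also attains the efficiency bound for $(d_+,d_-)$ up to $O(1/n)$, although every intercept fit misses that bound by at least $1/4$.

Finally, fix $\sigma$ and let $\tau\to0$ with $n\tau^2\to\infty$. To first order, our error exponent is at least $n\tau^2/(4\sigma^2)$. By the lower bound used in Appendix D, the exponent of any bounded nonrandom choice of intercepts is at most $n\tau^2/(4\sigma^2+1/8)$.

### 4.2 Refitting for each rule can be inconsistent

Pan and Zhao (2021) warned that their estimating equation (6) may be unstable in small samples, because it uses only the patients who followed the rule. The problem can persist as $n\to\infty$.

**Proposition 1.** *Let $X$ be uniform on $[0,1]$, and let $Y\in\{-1,1\}$ have mean $A(X-1/2)$ given $(X,A)$. Use the correct model $Q(x,a;\beta)=\beta_{a0}+\beta_{a1}x$, and let $\mathcal D$ consist of the signs of polynomials of degree at most four. Let $\tilde d$ maximize the AIPWE with $\beta$ refitted for each rule by equation (6) of Pan and Zhao (2021). Then $V(\tilde d)\to0$ in probability, whereas $V(d^{\rm opt})=1/4$.*

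Rules for which that equation has several solutions may be discarded or given any solution. Our estimator has vanishing regret here, by Corollary 1(a). The proposition does not concern the augmented estimating equation of Pan and Zhao. That equation has the same population target, so the example in Section 4.1 applies to it.

## 5 Discussion

Selecting a regime requires precise comparisons, and different comparisons favor different fits of a misspecified model. Under (1), these fits can be reconciled in one value function, at a cost that is logarithmic in the numbers of regimes and candidates. This holds for any fixed number of stages and is compatible with double robustness.

The results have several limits. The constants grow exponentially with $K$ and have not been optimized, and we have not studied the method numerically. The algorithm keeps one weight per test, which is expensive for rich classes, and we give no efficient algorithm for (7). We prove moment and tail bounds but no limiting distribution. Theorem 3 compares error exponents, and does not assert that expected regret is smaller at every distribution and sample size.

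Two questions remain open. One is whether the rate in Corollary 1(a) can be attained with polynomially many calls to a weighted classifier. The other is whether the second logarithm in Corollary 1(b) is necessary.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We have $W_t^d-W_{t-1}^d=\xi_tg_t^d$. Unrolling (2) with $\hat w=w$ therefore gives
$$\Gamma_1^d=W_K^dY-\sum_t\xi_tg_t^d\hat q_t^d(d_t),$$
which is the first claim. With the true outcome functions, this equals
$$Q_1^d(d_1)+\sum_tW_t^d\{Q_{t+1}^d(d_{t+1})-Q_t^d(d_t)\},$$
where $Q_{K+1}^d(d_{K+1})$ means $Y$. The $t$th summand has mean zero given $(H_t,A_t)$, and it is a function of $H_s$ when $t<s$. So the score has mean $V(d)$ and is uncorrelated with every $\xi_s\phi_s(H_s)$. These latter variables are centered, are uncorrelated across $s$, and have variances $E(\nu_s\phi_s^2)$. This proves (4). ∎

We record some identities for one patient, conditionally on the earlier patients. Let $\tilde Q_t^d(a)=E_i(\Gamma_{t+1}^d\mid H_t,A_t=a)$. Then
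$$E_i\{s_t(a)\mid H_t\}=\pi_t(a)\{w_t(a)-\hat w_t(a)\},\qquad E_i\{r_t^d(a)\mid H_t\}=\pi_t(a)\{\tilde Q_t^d(a)-\hat q_t^d(a)\}. \tag{10}$$

Fix $d$ and evaluate all functions at $a=d_t$. Put
$$u_t=w_t-\hat w_t,\qquad e_t=Q_t^d-\hat q_t^d,\qquad B_t^d=\tilde Q_t^d-Q_t^d,\qquad D_t=E_i(\Gamma_t^d\mid H_t)-Q_t^d,$$
and $D_{K+1}=0$. From (2),
$$D_t=-\pi_tu_te_t+\pi_t\hat w_tB_t^d,\qquad B_t^d=E_i(D_{t+1}\mid H_t,A_t=d_t). \tag{11}$$
In particular, $D_t=B_t^d=0$ for all $t$ when $\hat w=w$.

*Proof of Lemma 2.* Fix $t$. We first show that, for every patient,
$$\sum_jp_{tj}E_iZ_{tj}\le0. \tag{12}$$

In Section 2.2, (10) gives $E_i(Z_{tj}\mid H_t)=\nu_tf_j\,h_t^c(Q_t-\hat q_t)$. The array $Q_t$ is feasible in (5). The first-order condition for (5) thus gives $\sum_jp_{tj}f_j\,h_t^c(Q_t-\hat q_t)\le0$, and (12) follows.

In Section 2.3, put $T=\sum_jp_{tj}T_{tj}(\hat\theta_t)$ and $\theta^\circ=(w_t,\tilde Q_t)\in\Theta_t$. Since $\Theta_t$ is a box, (7) implies $T_k(\theta_k^\circ-\hat\theta_{tk})\le0$ for each coordinate $k$. Multiply each inequality by the corresponding $\pi_t(a)$ and add. By (10), this gives (12).

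Now let $J$ be the number of tests at stage $t$, and let $Z_{ij}$ be test $j$ for patient $i$. Define
$$F_j=\prod_{i=1}^n(1+\eta Z_{ij}),\qquad G_j=\prod_{i=1}^n\frac{(1+\eta Z_{ij})^{-1}}{E_i\{(1+\eta Z_{ij})^{-1}\}}.$$
By (12) and the update rule, the partial products of the $F_j$ sum to a supermartingale. Hence $E\sum_jF_j\le J$. Also $EG_j=1$.

For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Therefore
$$F_jG_j\ge\exp\{\eta n\bar E(Z_j-2\eta Z_j^2)\}.$$
Put $\zeta_t=\max_j\bar E(Z_j-2\eta Z_j^2)$. By the Cauchy–Schwarz inequality,
$$E\exp(\eta n\zeta_t/2)\le E\sum_j(F_jG_j)^{1/2}\le J.$$
Take $\zeta=\max(0,\zeta_1,\ldots,\zeta_K)$. Since $\log(KJ)\le C\ell$, Markov's inequality gives the tail bound, and (8) gives (9). ∎

## Appendix B. Proofs of Theorems 1 and 2

Write $\Gamma^c=\sum_dc_d\Gamma_1^d$ and
$$\hat\Delta(c)-\Delta(c)=U_c+\delta_c,\qquad\delta_c=\bar E\Gamma^c-\Delta(c).$$
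Here $U_c$ is an average of bounded martingale differences. Put $S_c^2=n^{-1}\sum_i\operatorname{Var}_i(\Gamma_i^c)$, so that $nEU_c^2=ES_c^2$. By Lemma 2, $\|\zeta\|\le C\ell/n$.

**Step 1: the variance tests.** Consider the test (6) for $(c,h)$, computed with the true $w$. Put
$$z_t=h_t^c(Q_t-\hat q_t),\qquad B_t^c=\sum_dc_dg_t^dB_t^d.$$
By (10), the test has conditional mean $\nu_tf(z_t+B_t^c)$ given $H_t$. Apply (9), using $\nu_t\ge\epsilon^2$ and $|fB_t^c|\le f^2/4+(B_t^c)^2$. We obtain
$$\bar E\,\nu_t(2fz_t-f^2)\le2\zeta+2\bar E\,\nu_t(B_t^c)^2.$$
Since $z_t-f=h_t^c(Q_t)-h_t$, this says that
$$\bar E\,\nu_tz_t^2\le\bar E\,\nu_t\{h_t-h_t^c(Q_t)\}^2+2\zeta+2\bar E\,\nu_t(B_t^c)^2. \tag{13}$$

With known propensity scores, $B_t^c=0$ and $\delta_c=0$. Sum (13) over $t$ and apply Lemma 1 conditionally on the earlier patients. For every $h\in\mathcal H$,
$$S_c^2\le n^{-1}\sum_i\operatorname{Var}_i\psi^c(h)+2K\zeta. \tag{14}$$
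The argument allows $h$ to depend on the earlier patients. Taking expectations proves Theorem 1.

**Step 2: the bias.** Now use the algorithm of Section 2.3, and let $d$ be covered. Write $B_t=B_t^d$.

Suppose $w_t\in\mathcal W_t$. The tests (P) with $f=u_t$ give
$$\bar E\,\pi_tu_t^2\le\tfrac14\epsilon^2\bar Eu_t^2+\zeta,\qquad\big|\bar E\,\hat W_{t-1}^d\pi_tu_t(e_t+B_t)\big|\le\tfrac14\epsilon^2\bar Eu_t^2+\zeta.$$
The first inequality implies $\bar Eu_t^2\le C\zeta$.

Suppose instead $Q_t^d\in\mathcal Q_t$. The tests (O) with $f=e_t$ give
$$\bar E\,\pi_te_t(e_t+B_t)\le\tfrac14\epsilon^2\bar Ee_t^2+\zeta,\qquad\big|\bar E\,\hat W_{t-1}^d\pi_tu_te_t\big|\le\tfrac14\epsilon^2\bar Ee_t^2+\zeta.$$
The first inequality implies $\bar Ee_t^2\le C(\zeta+\bar EB_t^2)$.

All these variables are bounded, and $2|u_tB_t|\le u_t^2+B_t^2$. So in either case
$$\bar E(u_te_t)^2+\big|\bar E\,\hat W_{t-1}^d\pi_tu_te_t\big|\le C(\zeta+\bar EB_t^2). \tag{15}$$
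By (11), (15) and Jensen's inequality,
$$\bar ED_t^2\le C(\zeta+\bar EB_t^2),\qquad\bar EB_t^2\le\epsilon^{-1}\bar ED_{t+1}^2.$$
Backward induction from $D_{K+1}=0$ gives $\bar EB_t^2\le C\zeta$ for all $t$. Iterating (11) and using (15) again,
$$|\delta_d|=|\bar ED_1|=\Big|\sum_t\bar E\,\hat W_{t-1}^d\pi_tu_te_t\Big|\le C\zeta. \tag{16}$$
Since $S_d\le C$, Theorem 2(i) follows.

**Step 3: correct propensity lists.** Every regime is now covered, and (V) contains the tests computed with the true $w$. By Step 2, the last term of (13) is at most $C\zeta$.

Let $\Gamma^{c,\circ}$ be the score computed with the same $\hat q$ but the true $w$. By (13) and Lemma 1, its average conditional variance is at most $\rho^2(c)+C\zeta$. The score is a Lipschitz function of the weights, and $\bar Eu_t^2\le C\zeta$ for each regime. Hence $\bar E(\Gamma^c-\Gamma^{c,\circ})^2\le C\zeta$. Minkowski's inequality gives
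$$S_c\le\rho(c)+C\sqrt\zeta. \tag{17}$$
Combining (16) and (17) proves Theorem 2(ii). ∎

**Approximate lists.** Suppose that a function required above to be in a list is only within $L_1(P)$ distance $\alpha$ of a listed function, for each treatment. The tests and squared discrepancies are Lipschitz in the listed functions. Replacing the listed function by the true one therefore changes both sides of (9) by at most $C\alpha$. Thus (16) and (17) hold with $\zeta+\alpha$ in place of $\zeta$.

## Appendix C. Proof of Corollary 1

*(a)* Keep one rule for each labeling of the $n$ observed covariates. By Sauer's lemma there are at most $(en/p)^p$ labelings. Replace the truncated class $\mathcal H$ by a net of radius $p/n$ in the empirical $L_1$ norm. Its size obeys the same bound. Run the algorithm of Section 2.2 on these lists. This defines $\hat V(d)$ for every $d\in\mathcal D$.

Let $E_i$ now condition on all the covariates as well as on the earlier patients. The proofs of Lemma 2 and (13) are unchanged. They involve functions only at the observed covariates. So for every $c$ and every $h\in\mathcal H$,
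$$n^{-1}\sum_i\nu_iz_i^2\le n^{-1}\sum_i\nu_i\{h-h^c(Q)\}^2(X_i)+2\zeta+Cp/n, \tag{18}$$
where subscripts now index patients.

The score of patient $i$ is the efficient score plus $\xi_iz_i$. The variables $\xi_iz_i$ are martingale differences, so $\hat V$ is unbiased. They are uncorrelated with every function of the covariates. They are also uncorrelated with every patient's weighted residual $Y-Q(A)$: condition on all that precedes the later of the two variables. Hence
$$n\operatorname{Var}\hat\Delta(c)=\sigma_{\rm eff}^2(c)+E\,n^{-1}\sum_i\nu_iz_i^2.$$
The variance bound follows from (18) and (4).

Given the covariates, $\hat V(d)$ minus the sample mean of $Q\{d(X)\}$ is an average of bounded martingale differences. Apply Azuma's inequality and a union bound over labelings. The usual VC bound for that sample mean then gives the uniform bound.

*(b)* Divide the patients into blocks $m<i\le2m$, for $m=1,2,4,\ldots$. Give the first patient the score with $\hat q=0$, using the true weights if they are known and $\hat w=1$ otherwise.

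For each block, form nets of radius $2/m$ within all the classes, in the empirical $L_1$ norm of the first $m$ patients. Do this separately for each stage and treatment, and take products as the lists. Their logarithmic sizes are at most $Cp\log(2n)$. Restart the algorithm on these lists, and let $\zeta_m$ be the variable of Lemma 2 for the block. Score a regime $d$ by (2), using its own decisions and the fits for its representative $[d]$. With known propensity scores this score is unbiased.

We use the following consequence of Haussler (1992, Theorem 3). For a class of functions $g$ with values in $[0,C]$ and entropy dimension at most $Cp$, with probability at least $1-e^{-x}$,
$$Eg\le2\,\mathbb P_mg+C'\{p\log(2m)+x\}/m\quad\text{for all }g.$$
Here $\mathbb P_m$ is the empirical mean and $C'$ depends only on $C$. Apply this to absolute differences of two members of a class. The largest $L_1(P)$ distance $\alpha_m$ between a function and its representative then satisfies $\|\alpha_m\|\le Cp\log(2n)/m$.

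The scores for $d$ and $[d]$ agree unless some decision differs, which has probability at most $K\alpha_m$. Moreover,
$$Q_t^d(a)=E\Big\{Y\prod_{s>t}I(A_s=d_s)w_s(d_s)\,\Big|\,H_t,A_t=a\Big\}.$$
So passing to representatives changes values, score means, score variances and the functions $Q_t^d(a)$ in $L_1(P)$ by at most $C\alpha_m$. By the last paragraph of Appendix B, (14), (16) and (17) hold within the block for every $c$ and $h$, with $\zeta$ replaced by $C(\zeta_m+\alpha_m)$.

Let $n_m\le m$ be the block size. Sum over blocks, using Minkowski's inequality for (17). The three bounds then hold for the full sample with $\zeta$ replaced by
$$\zeta'=Cn^{-1}\Big\{1+\sum_mn_m(\zeta_m+\alpha_m)\Big\}.$$
Finally, $\|\zeta'\|\le Cp\log^2(2n)/n$. ∎

## Appendix D. Proof of Theorem 3

Freedman's (1975) inequality gives the following for a martingale with increments bounded by $b$. The probability that it exceeds $\sqrt{2sx}+2bx/3$ while its predictable variance is at most $s$ is at most $e^{-x}$. Combining this with Lemma 2 and (14) or (17), we get, for either sign,
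$$P\Big\{\pm U_c>\rho(c)\sqrt{2x/n}+C\sqrt{x(\ell+x)}/n\Big\}\le2e^{-x}. \tag{19}$$
Since $\hat d$ maximizes $\hat V$, (16) gives
$$R(\hat d)\le U_{(\hat d,d^{\rm opt})}+C\zeta. \tag{20}$$

*(i)* Apply (19) to each $(d,d^{\rm opt})$ with $x+\log M$ in place of $x$, and bound $\zeta$ by Lemma 2.

*(ii)* At level $k$ there are at most $2^{2^{k+1}}$ links $(\Pi_kd,\Pi_{k-1}d)$. Apply (19) to each link with $x=2^ky$, where $y\ge3$. The total failure probability is at most an absolute multiple of $e^{-y}$. The variables $U_c$ add along chains, and $2^L\le C\ell$. Outside the failure event, an optimal choice of the maps therefore gives
$$\max_{d,d'}U_{(d,d')}\le2\gamma\sqrt{2y/n}+Cy\ell/n.$$
Integrate over $y$ and use (20).

*(iii)* Fix $0<\delta<1$, and apply (i) with $x+\log M=(1-\delta)^2I_n$. If the bound in (i) holds and $\hat d\ne d^{\rm opt}$, then
$$\delta R(\hat d)\le C(\ell+I_n)/n=o\big(\sqrt{I_n/n}\big).$$
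For large $n$ this contradicts $R(\hat d)\ge\rho(\hat d,d^{\rm opt})\sqrt{2I_n/n}$. Hence $P(\hat d\ne d^{\rm opt})\le3M\exp\{-(1-\delta)^2I_n\}$, which proves the upper bound.

For the lower bound, let $d$ attain the minimum in $I_n$. The competitor's score for $(d,d^{\rm opt})$ is uniformly bounded, with mean $-R(d)$ and standard deviation $\sigma\ge\rho(d,d^{\rm opt})$. We use Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2). For uniformly bounded centered i.i.d. variables with $\sigma$ bounded away from zero, the sum exceeds $y\sigma\sqrt n$ with probability at least $\exp[-\{1+o(1)\}y^2/2]$, provided $y\to\infty$ and $y=o(\sqrt n)$. Take $y=\sqrt{2I_n}$, so that $y\sigma\sqrt n\ge nR(d)$. On this event the competitor ranks $d$ strictly above $d^{\rm opt}$.

If the regimes are only covered, (20) still holds. Azuma's inequality and a union bound give the last assertion. ∎

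## Appendix E. Proof of Theorem 4

The upper bounds follow from Corollary 1(a) and Remark 3. If the resulting $p$ exceeds $n$, they hold trivially for inverse-probability weighting. The lower bounds follow from the next lemma, whose notation is local to this appendix.

**Lemma 3.** *There are absolute constants $J_0$ and $c_2>0$ such that the following holds. Let $u\ge1$ and $J\ge J_0$ be integers with $uJ\log J\le n$. Let $x_0$ and $x_{kj}$, for $k\le u$ and $j\le J$, be distinct points. Suppose that, on these points, $\mathcal D$ contains the two constant rules $d_\pm$. Suppose that it also contains a rule $d_S$ treating exactly $S$, for each set $S=\{x_{1j_1},\ldots,x_{uj_u}\}$. Then $\mathcal E_n(\mathcal D)\ge c_2u\log J/n$.*

The idea is that an estimator that is precise on $(d_S,d_-)$ and on $(d_+,d_S)$ must adjust $(d_+,d_-)$ for the treatment imbalance within $S$. The data do not reveal $S$ well enough for this.

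*Proof.* **Step 1: the distributions.** Put $\kappa=\log J$. Give each $x_{kj}$ probability $\kappa/n$, and give $x_0$ the remainder. Let $S_1=S$ and $S_2=S^c$, with probabilities $s_1=u\kappa/n$ and $s_2=1-s_1$. On $S_l$, let
$$P(Y=y\mid X,A)\propto\exp\{y(\mu_l+\tau_lA)\},\qquad y=\pm1,$$
where $\mu_1=1/4$, $\mu_2=0$ and $|\tau_l|\le b\le1/16$.

On $S_l$ write $E(Y\mid X,A)=m_l+\theta_lA$. Then $m_1>1/6$, $m_2=0$ and $|\theta_l|\le b$. Put $\tilde Y=Y-E(Y\mid X,A)$. Direct differentiation gives
$$\sigma_l^2:=E(\tilde Y^2\mid X\in S_l)=d\theta_l/d\tau_l.$$

Take the indices $j_k$ to be independent and uniform. Independently, draw $\tau_1$ and $\tau_2$ from the density $\lambda(\tau)\propto(1-\tau^2/b^2)^2$ on $[-b,b]$, whose Fisher information is $10/b^2$. From now on, expectations and norms include this prior.

**Step 2: precision determines the estimator.** The comparisons $(d_S,d_-)$ and $(d_+,d_S)$ have targets $\Delta_l=2s_l\theta_l$, for $l=1,2$. With intercept $m_l$, their scores are $2I(X\in S_l)(\theta_l+A\tilde Y)$. Hence $\rho_0^2\le4(s_l\sigma_l^2+b^2s_1)$.

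Take any estimator whose worst-case excess $\mathcal E$ is finite, and put $e_l=n(\hat\Delta_l-\Delta_l)/2$. Then
$$Ee_l^2\le ns_lE\sigma_l^2+b^2u\kappa+n\mathcal E/4.$$
The likelihood score for $\tau_l$ is $U_l=\sum_{i:X_i\in S_l}A_i\tilde Y_i$. Put $G_l=U_l+(\lambda'/\lambda)(\tau_l)$. Integration by parts, as in the van Trees inequality (Gill and Levit, 1995), gives $E(e_lG_l)=ns_lE\sigma_l^2$. Also $EG_l^2=ns_lE\sigma_l^2+10/b^2$. Therefore
$$E(e_l-G_l)^2\le b^2u\kappa+n\mathcal E/4+10/b^2,$$
and so
$$\|e_l-U_l\|\le b\sqrt{u\kappa}+\tfrac12\sqrt{n\mathcal E}+7/b.$$

Now define
$$T=\sum_iA_iY_i-\tfrac n2\{\hat V(d_+)-\hat V(d_-)\},\qquad\Lambda=\sum_{i:X_i\in S}A_i.$$
The statistic $T$ does not involve $S$. Let $n_1$ be the number of patients in $S$. Because $\hat\Delta_1+\hat\Delta_2=\hat V(d_+)-\hat V(d_-)$,
$$T-m_1\Lambda=(U_1-e_1)+(U_2-e_2)+(\theta_1-\theta_2)(n_1-ns_1).$$
It follows that
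$$\|T-m_1\Lambda\|\le4b\sqrt{u\kappa}+\sqrt{n\mathcal E}+14/b. \tag{21}$$

**Step 3: the imbalance cannot be estimated.** Let $n_{kj}$ be the number of patients at $x_{kj}$, and let $a_{kj}$ be the sum of their treatments. Then $\Lambda=\sum_ka_{kj_k}$. Given the data and $\tau=(\tau_1,\tau_2)$, the indices $j_k$ remain independent. Hence
$$\|T-m_1\Lambda\|^2\ge\frac1{36}\sum_kE\operatorname{Var}(a_{kj_k}\mid\text{data},\tau). \tag{22}$$

Fix $k$, and call $j$ regular if $\kappa/2\le n_{kj}\le3\kappa/2$. By the Chebyshev and Markov inequalities, at least half the indices are regular with probability at least $1-8/\kappa$.

Given the counts, the $a_{kj}$ are independent sums of random signs. For a regular $j$, the Paley–Zygmund inequality gives each event $\pm a_{kj}\ge\sqrt\kappa/2$ probability at least $1/24$. Let $\mathcal J_\pm$ be the sets of regular indices at which these events occur. If $J_0$ is large, then with probability at least $1/2$ both sets have at least $J/100$ members. Condition on $\tau$ and on covariates and treatments for which this holds.

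Let $P_0$ be the law of the outcomes at $x_{k1},\ldots,x_{kJ}$ when all these points follow the model for $S_2$. Let $L_j$ be the likelihood ratio of the alternative $j_k=j$. Under $P_0$, the $L_j$ are independent with mean one. Each outcome contributes a $\chi^2$ divergence of at most $(1/4+2b)^2/(1-b^2)<1/6$. For regular $j$, therefore, $E_0L_j^2\le e^{\kappa/4}=J^{1/4}$.

The uniform mixtures over $\mathcal J_+$ and over $\mathcal J_-$ thus have $\chi^2$ divergence at most $100J^{-3/4}$ from $P_0$. For large $J_0$, their total variation distance is at most $1/2$. Each mixture has prior mass at least $1/100$, and an estimate of $a_{kj_k}$ with the wrong sign has squared error at least $\kappa/4$. So the conditional Bayes risk is at least $\kappa/800$.

Each term of the sum in (22) is therefore at least $\kappa/1600$, and
$$\|T-m_1\Lambda\|\ge\sqrt{u\kappa}/240.$$
In (21), take $b=1/2880$, and then take $J_0$ so large that $14/b\le\sqrt\kappa/720$. This leaves $\sqrt{n\mathcal E}\ge\sqrt{u\kappa}/720$. ∎

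For part (i) of the theorem, take the points from a shattered set, with $J=J_0$ and
$$u=\big\lfloor\min\{(v-1)/J_0,\ n/(J_0\log J_0)\}\big\rfloor.$$
For large $v$ and $n$, this gives a lower bound of order $\min(v/n,1)$. The argument also covers $v=\infty$.

For part (ii), take points $(z,z^2,\ldots,z^k)$ with distinct integers $z$, and put $u=\lfloor k/2\rfloor$. The polynomial $1/2-\prod_{z'\in S}(z-z')^2$ has degree at most $k$. Among these points it is positive exactly on $S$. Apply Lemma 3 with $J=\lfloor\sqrt{n/k}\rfloor$. ∎

## Appendix F. Proof of Proposition 1

Since $\pi=1/2$, the estimating equation is ordinary least squares in each arm, among the patients with $A=d(X)$. The residuals sum to zero. The estimated value $\tilde V(d)$ is therefore the sample mean of $Q\{X,d(X);\hat\beta(d)\}$.

Fix $0<\delta<1/2$. The class $\mathcal D$ has finite VC dimension. So the Gram matrix for arm $a$, divided by $n$, converges uniformly in $d$ to
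$$\tfrac12\int_{d(x)=a}(1,x)^\top(1,x)\,dx.$$
If $P\{d(X)=a\}\ge\delta$, this matrix has determinant at least $\delta^4/48$ and trace at most one. With probability tending to one, the arm-$a$ coefficients of all such rules are then bounded by a constant that depends only on $\delta$. In particular, $\tilde V$ is bounded over the rules that assign each treatment with probability at least $\delta$.

Place $\lfloor n^{3/2}/4\rfloor$ disjoint intervals of length $n^{-3/2}$ in $[0,1/4]$. Call an interval good if it contains exactly two patients, both with $A=1$, the left one with $Y=-1$ and the right one with $Y=1$. Each interval is good with probability of order $1/n$, so the expected number of good intervals is of order $\sqrt n$. By the multinomial formula, two intervals are both good with probability at most $1+o(1)$ times the product of their probabilities, uniformly. Chebyshev's inequality shows that a good interval exists with probability tending to one. With probability tending to one, there is also a patient with $A=-1$ and $X>1/2$.

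Choose a quartic that is positive exactly on the interior of the good interval and on a short interval containing only this last patient. For the resulting rule, the line fitted in arm $1$ interpolates the two treated patients. Its slope is at least $2n^{3/2}$, so its prediction for the third patient is at least $n^{3/2}/2$. The fit in the other arm is bounded, by the second paragraph. This rule therefore has $\tilde V\ge\sqrt n/2-O(1)$.

With probability tending to one, the maximizer must then assign one treatment with probability less than $\delta$. Both constant rules have value zero, so $|V(\tilde d)|\le\delta$. Since $\delta$ is arbitrary, $V(\tilde d)\to0$ in probability. The optimal rule $\operatorname{sign}(x-1/2)$ has value $1/4$. ∎
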